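\documentclass[aps,pre,a4paper,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Threshold for Linear and Semidefinite Relaxations\\ of the Minimum Vertex Cover on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Typical behavior of convex relaxations is studied for the minimum vertex cover on Erd\H{o}s--R\'enyi graphs with $N$ vertices and fixed average degree $c$.
The basic linear programming relaxation is known to be asymptotically exact for $c\le e$.
We prove that much stronger relaxations do not move this threshold.
For every $c>e$ there is $\varepsilon>0$ such that, with high probability, level $\varepsilon N$ of the Lasserre (sum-of-squares) hierarchy underestimates the minimum cover by at least $\varepsilon N$.
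The same holds for every linear or semidefinite formulation of size at most $e^{\varepsilon N}$ whose feasible region is independent of the graph, the edges entering the objective through a fixed penalty.
The level and the exponent are optimal up to the value of $\varepsilon$.
The proof requires no knowledge of the optimal value.
It shows that the zero-temperature cavity equation has no endogenous solution above $e$, and uses the resulting fluctuations to plant a cover smaller than the typical optimum.
A rank inequality of Pelleriti and Pokutta converts this planting into the lower bounds.
\end{abstract}

\maketitle

\section{Introduction}

A convex relaxation replaces a hard minimization problem by a tractable one whose value is a lower bound.
When the bound is poor, one adds cutting planes, auxiliary variables, or semidefinite constraints.
On random instances it is natural to ask whether these additions enlarge the range of parameters in which the bound is asymptotically correct.

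The minimum vertex cover (min-VC) on Erd\H{o}s--R\'enyi graphs is a standard test case.
Weigt and Hartmann predicted that replica symmetry breaks at average degree $c=e$~\cite{WH}.
Leaf removal solves the problem up to this point and leaves an extensive core beyond it~\cite{KS,BG}.
Dewenter and Hartmann observed a transition near $e$ in experiments with linear programming (LP) and cutting planes~\cite{DH}.
Takabe and Hukushima derived the threshold $e$ for the basic LP from replica and cavity analyses of a three-state lattice gas~\cite{TH}.
They asked how generally the failure of a relaxation is tied to the spin-glass transition, and named cutting planes and other relaxations as the next cases.
Their model rests on half-integrality, which stronger relaxations lack.
The coincidence is also not automatic: for some other degree distributions they predict that the LP fails inside the replica symmetric phase~\cite{TH2}.

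Rigorous lower bounds for strong relaxations concern other regimes.
The Lov\'asz number is far from the independence number at large average degree~\cite{CO}, and sum-of-squares lower bounds are known when the degree is at least polylogarithmic~\cite{JPRTX}.
For constant $c$, the closest result we know is that of Kothari, Potechin, and Xu~\cite{KPX}.
They show that a fixed level $D$ of the hierarchy gives a bound of order at least $N/(\sqrt c\,D^4)$ on the independence number.
This is a gap when $c$ is large in terms of $D$.
For general formulations, there are LP lower bounds for random stable set and constraint satisfaction problems~\cite{BFP,BCR}.
There are also worst-case lower bounds for semidefinite programming (SDP)~\cite{LRS}, recently improved to nearly exponential and exponential size~\cite{KL,PP}.
These results do not locate the degree at which the relaxations of the min-VC stop being tight.

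In this paper we prove that this degree is exactly $e$.
Up to $e$ the basic LP suffices.
Above $e$ an extensive gap survives linearly many levels of the Lasserre hierarchy, and every LP or SDP formulation of subexponential size with a graph-independent feasible region and a fixed edge penalty.

An integrality gap is usually proved by estimating the optimum and the relaxed value separately.
We have no estimate of the optimum accurate enough to do this for all $c>e$, so we improve on an unknown optimum directly.
The cavity equation yields a local type of vertex with two properties.
Its state in a nearly optimal cover is not determined by its neighborhood, and yet forcing it into the cover has a positive mean cost.
By the second property, a vertex with $k$ neighbors of this type is left uncovered with probability exponentially small in $k$.
By the first, we can rewire such vertices and leave a polynomially small fraction of them uncovered, while the bits describing the rewiring remain $\Omega(N)$-wise uniform.
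Small relaxations cannot exclude the improved cover.

The general strategy is known as quiet planting~\cite{KZ,BKW}, and the use of locally uniform distributions goes back to lower bounds for random constraint satisfaction (see~\cite{KMOW}).
The last step uses a theorem from the preprint of Pelleriti and Pokutta~\cite{PP}, which builds on Kothari and Lin~\cite{KL}.
Our contribution is the construction of a planting that beats the true optimum at every $c>e$.

The paper is arranged as follows.
Section~\ref{sec:def} defines the relaxations and states the results.
Section~\ref{sec:cavity} analyzes ground states through the cavity equation.
Section~\ref{sec:plant} constructs the planting and completes the proof.
Section~\ref{sec:sum} contains a summary and discussion.
The Appendix proves a disorder-chaos estimate used in Sec.~\ref{sec:plant}.

\section{Min-VC, convex relaxations, and their randomization}\label{sec:def}

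\subsection{Definitions of min-VC and relaxations}

Let $G=(V,E)$ be a graph on $V=\{1,\dots,N\}$.
A vertex cover is a vector $\bm x\in\{0,1\}^N$ with $x_i+x_j\ge1$ for all $ij\in E$.
The minimum cover ratio $x^{\rm IP}(G)$ is the least value of $N^{-1}\sum_ix_i$ over vertex covers.
Allowing $\bm x\in[0,1]^N$ gives the LP value $x^{\rm LP}(G)$.
We consider two ways of strengthening this bound.

The first is the Lasserre hierarchy~\cite{Las}.
Its value at level $D$ is
\begin{equation}
x^{(D)}(G)=\frac1N\sup\Big\{B:\ \sum_ix_i-B=\sum_jP_j(\bm x)^2\ \text{on all vertex covers, with }\deg P_j\le D\Big\}.
\end{equation}
On the Boolean cube, a nonnegative function of $D$ variables is the square of a polynomial of degree at most $D$.
By LP duality, for $D\ge2$ this bound is therefore at least as strong as the LP with \emph{all} valid cutting planes on at most $D$ variables added.

The second is the model of extended formulations~\cite{BFP,BPZ}.
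Fix $\lambda\ge1$ and put
\begin{equation}
\mathcal H_G(\bm x)=\sum_ix_i+\lambda\sum_{ij\in E}(1-x_i)(1-x_j).
\end{equation}
The minimum of $\mathcal H_G$ on $\{0,1\}^N$ is $Nx^{\rm IP}(G)$.
A \emph{formulation of size $q$} consists of the following data.
\begin{itemize}
\item A set $\mathcal K$ defined by linear equations and one $q\times q$ linear matrix inequality, and a point $\omega_{\bm x}\in\mathcal K$ for each $\bm x\in\{0,1\}^N$. These do not depend on $G$.
\item For each $G$, an affine function $\ell_G$ with $\ell_G(\omega_{\bm x})=\mathcal H_G(\bm x)$ for all $\bm x$.
\end{itemize}
Its value is $x^{\mathcal K}(G)=N^{-1}\inf_{\mathcal K}\ell_G\le x^{\rm IP}(G)$.
An LP with $q$ inequalities is the diagonal case.
For example, minimizing $\sum_ix_i+\lambda\sum_{ij\in E}t_{ij}$ subject to $0\le x_i\le1$ and $t_{ij}\ge\max(0,1-x_i-x_j)$ for all pairs gives $x^{\rm LP}(G)$ with size $O(N^2)$.

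\subsection{Randomized min-VC and main result}

Let $\GG(N,c/N)$ be the random graph in which each pair is an edge independently with probability $c/N$.
An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$.

\begin{theorem}\label{thm:main}
Fix $c>0$ and $\lambda\ge1$, and let $G\sim\GG(N,c/N)$.
\begin{enumerate}
\item[(a)] If $c\le e$, then $x^{\rm IP}(G)-x^{\rm LP}(G)\to0$ in probability.
\item[(b)] If $c>e$, there is $\varepsilon=\varepsilon(c,\lambda)>0$ such that every sequence of formulations of size at most $e^{\varepsilon N}$ satisfies $x^{\mathcal K}(G)\le x^{\rm IP}(G)-\varepsilon$ w.h.p.
\item[(c)] If $c>e$, there is $\varepsilon=\varepsilon(c)>0$ such that $x^{(D)}(G)\le x^{\rm IP}(G)-\varepsilon$ w.h.p.\ for $D=\lfloor\varepsilon N\rfloor$.
\end{enumerate}
\end{theorem}

The simplex on all $2^N$ configurations is an exact formulation, and level $N$ of the hierarchy is exact.
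Thus the size and the level in (b) and (c) are optimal up to the value of $\varepsilon$.

Part (a) is known.
Deleting a leaf together with its neighbor lowers both unnormalized optima by exactly one (compare~\cite{TH2}).
For $c\le e$, repeating this operation leaves $o(N)$ nonisolated vertices w.h.p.~\cite{KS}.

\subsection{Reduction to spaces of functions}

From now on we work with independent sets, the complements of vertex covers, and identify sets with their indicator vectors.
Let $\alpha(G)$ be the independence number, and put
\[
f_G(\bm s)=\sum_is_i-\lambda\sum_{ij\in E}s_is_j=N-\mathcal H_G(\bm 1-\bm s).
\]
Throughout, $\V$ denotes a linear space of real functions on $\{0,1\}^N$ that does not depend on $G$ and contains the polynomials of degree at most two.
Define
\begin{equation}
\alpha_\V(G)=\inf\{B:\ B-f_G\text{ is a sum of squares of elements of }\V\}.
\end{equation}
The functions $1$, $1-s_i$, $s_is_j$, and $1-s_is_j$ are their own squares.
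Hence $\alpha\le\alpha_\V\le N$, every $B>\alpha_\V(G)$ has a representation as above, and changing one edge changes $\alpha_\V$ by at most $\lambda$.
By the Efron--Stein inequality, a function of $G$ that changes by $O(1)$ per edge has variance $O(N)$.
This applies to $\alpha$ and $\alpha_\V$.

\begin{theorem}\label{thm:core}
Let $c>e$ and $\lambda\ge1$.
There is no sequence of integers $N\to\infty$ and spaces $\V=\V_N$ such that
\begin{equation}\label{eq:nogap}
\log\dim\V=o(N)\qquad\text{and}\qquad\E\alpha_\V(G)=\E\alpha(G)+o(N).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c) from Theorem~\ref{thm:core}]
There is $\varepsilon_0>0$ such that, for all large $N$, every $\V$ of dimension at most $e^{\varepsilon_0N}$ has $\E\alpha_\V\ge\E\alpha+2\varepsilon_0N$.
Otherwise a diagonal sequence would satisfy Eq.~\eqref{eq:nogap}.
For such spaces, Chebyshev's inequality gives $\alpha_\V\ge\alpha+\varepsilon_0N$ w.h.p.

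Consider a formulation of size $q$.
The factorization theorem~\cite{GPT,BPZ} gives positive semidefinite matrices $Q_G$ and $R_{\bm x}$ of order $q+1$ such that
\[
\mathcal H_G(\bm x)-Nx^{\mathcal K}(G)=\operatorname{tr}(Q_GR_{\bm x})=\big\|Q_G^{1/2}R_{\bm x}^{1/2}\big\|_F^2
\]
whenever $x^{\mathcal K}(G)$ is finite.
Let $\V$ be spanned by the quadratic polynomials and the entries of $\bm s\mapsto R_{\bm 1-\bm s}^{1/2}$.
Then $\dim\V\le(q+1)^2+O(N^2)$ and $\alpha_\V(G)\le N-Nx^{\mathcal K}(G)$.
This proves (b).

For (c) take $\lambda=1$.
Choose a constant $\Delta$ such that the set $Z$ of vertices of degree above $\Delta$ has size at most $\varepsilon_0N/2$ w.h.p.
Put $s_i'=0$ for $i\in Z$, and $s_i'=s_i\prod_{j<i,\,ij\in E}(1-s_j)$ otherwise.
Then $\bm s'$ is an independent set for every $\bm s$, and
\[
\sum_is_i'+|Z|-f_G(\bm s)=\sum_i\Big(s_i'+\one\{i\in Z\}-s_i+\sum_{j<i,\,ij\in E}s_is_j\Big).
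\]
For $i\notin Z$ the summand is a nonnegative function of at most $\Delta+1$ variables.
For $i\in Z$ it is a sum of squares of quadratics.
Substitute $\bm x=\bm 1-\bm s'$ in a level-$D$ certificate and add this identity.
We obtain $\alpha_\V(G)\le N-Nx^{(D)}(G)+|Z|$, where $\V$ consists of the polynomials of degree at most $(\Delta+1)D$.
If $D/N$ is a small enough constant, then $\dim\V\le e^{\varepsilon_0N}$, and (c) follows.
\end{proof}

We now state the external result used to prove Theorem~\ref{thm:core}.
A random string is \emph{$j$-wise uniform} if any $j$ of its coordinates are jointly uniform.
The psd rank of a matrix $\mathsf M$ is the least order of positive semidefinite matrices $Q_a,R_b$ with $\mathsf M_{ab}=\operatorname{tr}(Q_aR_b)$.
Let $\mathsf T_tF(\bm y)$ be the mean of $F$ after each sign of $\bm y$ is flipped independently with probability $(1-t)/2$.

\begin{theorem}[Pelleriti and Pokutta~\cite{PP}, Main Theorem 1]\label{thm:PP}
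There are absolute constants $c_1,c_2>0$ with the following property.
Let $a$ and $b$ be uniform on finite sets, and let $\phi(a),\psi(b)\in\{\pm1\}^n$ both be $2d$-wise uniform, $d\ge1$.
Let $\mathsf M_{ab}=F_b(\phi(a))\in[0,1]$, where each $F_b$ is a polynomial of degree at most $d$.
If $\E_b\,(\mathsf T_{t^2}F_b)(\psi(b))\le-\kappa$ for some $t\in(0,1)$ and $\kappa>0$, then
\[
c_2\,(\operatorname{rank}_{\rm psd}\mathsf M)^2\ge\kappa\exp\{c_1d(1-t)^{3/2}\}.
\]
\end{theorem}

The maps $\phi$ and $\psi$ need not be injective, so any distributions with rational probabilities are allowed.

\section{Cavity analysis of ground states}\label{sec:cavity}

Let $T$ be the Galton--Watson tree with Poisson$(c)$ offspring.
Write $T_r$ for its truncation at depth $r$, and $T^1,T^2,\dots$ for the subtrees at the children of the root.
The $r$-ball of a vertex $u$ is the graph, rooted at $u$, formed by the edges with an endpoint at distance less than $r$ from $u$.
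A \emph{type} $\tau$ of depth $r\ge1$ is a possible value of $T_r$, and $u$ has type $\tau$ if its $r$-ball is isomorphic to $\tau$.
We use the standard fact that the fraction of vertices of $G$ of type $\tau$ converges in probability to $\pi(\tau)=\PP(T_r=\tau)$.

\subsection{The cavity equation}

The cost of forcing a vertex out of the independent set formally satisfies
\begin{equation}\label{eq:rde}
m(T)=\Big(1-\sum_im(T^i)\Big)_+.
\end{equation}
Iteration of this recursion is sensitive to boundary conditions for $c>e$~\cite{GNS}.
We need to exclude every solution that is a function of the tree, including solutions with noninteger values.
Such solutions are called endogenous~\cite{AB}.
The two-replica operator below follows the approach to endogeny in~\cite{AB,War}.

\begin{proposition}\label{prop:rde}
If $c>e$, no measurable function $m$ from rooted trees to $[0,1]$ satisfies Eq.~\eqref{eq:rde} almost surely.
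\end{proposition}

\begin{proof}
Suppose that $m$ exists.
Then $Y=\sum_im(T^i)$ is compound Poisson.
Its jump measure $\Pi$ is $c$ times the law of $m(T)$, restricted to $(0,1]$.
For $0\le t\le1$ put
\[
\Gamma(t)=\Pi((t,1])=c\,\PP(Y<1-t),\qquad a=\Gamma(0),\qquad w=\Pi(\{1\})=ce^{-a}.
\]

\emph{Step 1: an inequality for the law.}
The Poisson size-bias formula gives
\[
a-\int_0^1\Gamma=\int(1-x)\,\Pi(dx)=c\,\E[Y;\,Y<1]=\int x\,\Gamma(x)\,\Pi(dx).
\]
Moreover,
\[
\int_0^1\Gamma^2=\iint\min(x,x')\,\Pi(dx)\Pi(dx')\ge2\int x\,\Gamma(x)\,\Pi(dx)+w^2.
\]
Since $\log w\le(w^2-1)/2$, we obtain
\[
\log c=a+\log w\le\int_0^1\Gamma+\frac12\int_0^1\Gamma^2-\frac12.
\]
By Cauchy--Schwarz, $c>e$ therefore forces
\begin{equation}\label{eq:unstable}
\int_0^1\Gamma^2>1.
\end{equation}

\emph{Step 2: two replicas.}
Let $Y,Y'$ be the values of $Y$ on two copies of $T$ that share $T_\ell$ and are conditionally independent given it.
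For $\ell=\infty$ take $Y'=Y$.
On $L^2((0,1)^2)$, with functions extended by zero, define
\[
(\mathsf K_\ell\psi)(t,t')=c\,\E\,\psi(1-t-Y,\,1-t'-Y').
\]
This operator is bounded and self-adjoint, and it preserves nonnegativity.
By martingale convergence, $Y-Y'\to0$ in probability as $\ell\to\infty$.
Continuity of translations then gives $\mathsf K_\ell\psi\to\mathsf K_\infty\psi$ in $L^2$.

For $\psi=\one\{|t-t'|<h\}$ we have $\mathsf K_\infty\psi=\Gamma(\max(t,t'))\,\psi$.
Thus $\|\mathsf K_\infty\psi\|^2/\|\psi\|^2\to\int_0^1\Gamma^2$ as $h\to0$.
By Eq.~\eqref{eq:unstable} we can fix $h$ and a finite $\ell\ge1$ with $\|\mathsf K_\ell\psi\|>\|\psi\|$.
The spectral theorem gives
\begin{equation}\label{eq:growth}
\langle1,\mathsf K_\ell^j1\rangle\ge\langle\psi,\mathsf K_\ell^j\psi\rangle\longrightarrow\infty\qquad\text{along even }j.
\end{equation}

\emph{Step 3: the variance at the root.}
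Let $v_0,\dots,v_r=v$ be the path from the root to a vertex $v$ of depth $r$, and let $T^v$ be the subtree at $v$.
Let $Y_i$ be the sum of $m$ over the subtrees at the children of $v_i$ other than $v_{i+1}$.
Then $m(T)=\Psi_v(m(T^v))$, where $\Psi_v$ is the composition of the maps $x\mapsto(1-Y_i-x)_+$.
It is monotone, in a direction determined by $r$.

Let $\Lambda_v=\Lambda(Y_0,\dots,Y_{r-1})$ be the measure of the set of $t_0\in(0,1)$ for which all the points $t_{i+1}=1-t_i-Y_i$, $i<r$, lie in $(0,1)$.
By backward induction along the path, each such $t_0$ lies between $\Psi_v(0)$ and $\Psi_v(1)$.
Hence $|\Psi_v(1)-\Psi_v(0)|\ge\Lambda_v$.

The variable $m(T)$ equals $0$ and $1$ with probabilities $p_0,p_1>0$.
Given $T_r$, the subtrees at depth $r$ are independent.
Bessel's inequality gives
\[
1\ge\operatorname{Var}(m(T)\mid T_r)\ge\sum_v\operatorname{Var}\big(\E[m(T)\mid T_r,T^v]\,\big|\,T_r\big)\ge p_0p_1\sum_v\E[\Lambda_v\mid T_r]^2.
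\]
By the size-bias formula, the last sum has mean $c^r\,\E\big[\E[\Lambda\mid\mathcal F]^2\big]$.
Here $Y_0,\dots,Y_{r-1}$ are the values of $Y$ on independent copies of $T$, and $\mathcal F$ reveals the $i$th copy to depth $r-i$.

Take $r=j+\ell$ and restrict to the $\mathcal F$-measurable event that the last $\ell$ copies are single vertices.
It has probability $e^{-c\ell}$, and on it $\Lambda=\Lambda(Y_0,\dots,Y_{j-1})$.
By Jensen's inequality, revealing the first $j$ copies only to depth $\ell$ cannot increase the mean square.
Therefore
\[
1\ge p_0p_1\,c^{j+\ell}e^{-c\ell}\,\E\big[\Lambda(Y_0,\dots,Y_{j-1})\Lambda(Y_0',\dots,Y_{j-1}')\big]=p_0p_1(ce^{-c})^\ell\langle1,\mathsf K_\ell^j1\rangle.
\]
This contradicts Eq.~\eqref{eq:growth}.
\end{proof}

\subsection{Fluctuating vertices and stars}

For a type $\tau$ of depth $r$, let $\tau_k$ be the type of depth $r+1$ whose root has exactly $k$ children, each with subtree $\tau$.
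We call a vertex of type $\tau_k$ a \emph{star}.
A random set $I(G)$ is \emph{equivariant} if its conditional law commutes with relabeling of the vertices.

\begin{proposition}\label{prop:state}
Let $c>e$.
Every sequence $N\to\infty$ has a subsequence along which there are equivariant independent sets $I=I(G)$, a measurable function $p$ from rooted trees to $[0,1]$, and a constant $\eta\in(0,1/4]$ with the following properties.
\begin{enumerate}
\item[(i)] $\E|I|=\E\alpha(G)-o(N)$.
\item[(ii)] For each type $\tau$ of depth $r$, the fraction of vertices of type $\tau$ that lie outside $I$ converges in probability to $\E[p(T)\mid T_r=\tau]$.
\item[(iii)] For each $\zeta\in(0,1/2)$ there is a type $\tau$, of some depth $r$, with $\PP(p(T)<4\eta\mid T_r=\tau)\le\zeta$. For this type and every $k\ge6/\eta$, the limiting fraction $u_k$ of stars that lie in $I$ satisfies
\[
u_k\le6e^{-\eta^2k/2}.
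\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: selecting one phase.}
For a finite graph $H$ and a vertex set $I$, let $n_\tau(H,I)$ count the vertices of $I$ of type $\tau$.
Changing one edge changes $n_\tau$ by at most a constant $C_\tau$.
Indeed, an affected vertex is joined to that edge by a path of bounded length through vertices of bounded degree.
Choose weights $w_\tau>0$, over all types of all depths, with $\sum_\tau w_\tau(1+C_\tau)\le1$.

Let $I_0$ be a maximum independent set of $G$.
Pass to a subsequence along which $(n_\tau(G,I_0)/N)_\tau$ converges in law, and choose $(\varphi_\tau)_\tau$ in the support of the limit.
For each $N$ define, on all finite graphs,
\[
\Phi(H,I)=\sum_\tau w_\tau|n_\tau(H,I)-N\varphi_\tau|,\qquad A_\gamma(H)=\max_{I\text{ independent}}\big(|I|-\gamma\Phi(H,I)\big).
\]
Changing one edge, or the membership of one vertex, changes $\Phi$ by at most one.

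For every $\delta>0$, the event $\alpha(G)-A_1(G)\le\delta N$ has probability bounded away from zero.
Since $\alpha-A_1$ is nonnegative and has variance $O(N)$, its mean is $o(N)$.
Choose $\gamma=\gamma_N\to0$ so slowly that this mean is $o(\gamma N)$.
Put $A=A_\gamma$, and let $I$ be a uniformly random maximizer for $A(G)$.
Then
\[
\alpha(G)-|I|+\gamma\Phi(G,I)\le\alpha(G)-A_1(G).
\]
This proves (i) and shows that $n_\tau(G,I)/N\to\varphi_\tau$ in probability.

\emph{Step 2: removing one vertex.}
Let $o$ be a uniform vertex with neighborhood $\partial o$, and put
\[
Y=A(G-o)-A(G-o-\partial o).
\]
The relations in this step hold up to $O(\gamma)$ times one plus the number of edges meeting $\partial o$.
This error tends to zero in $L^1$.
Separating the independent sets according to whether they contain $o$ gives
\[
A(G)-A(G-o)=(1-Y)_+,\qquad 0\le Y\le|\partial o|,\qquad Y\le1\ \text{ if }o\in I.
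\]
Pass to a subsequence along which the balls around $o$, the variable $Y$, and $\one\{o\in I\}$ converge jointly in law to $(T,Y,\sigma)$.
Define
\[
m(T)=\E[(1-Y)_+\mid T],\qquad p(T)=\PP(\sigma=0\mid T).
\]
Together with Step 1, this gives (ii).
In the limit, $\sigma=1$ implies $Y\le1$.

\emph{Step 3: mean deletion costs add.}
Fix $j\ge0$ and types $\tau^{(1)},\dots,\tau^{(d)}$ of depth $r$.
Let $H\sim\GG(N-j,c/N)$, and let $v_1,\dots,v_d$ be independent uniform vertices of $H$.
We claim that
\begin{equation}\label{eq:add}
\E\big[A(H)-A(H-v_1-\dots-v_d)\,\big|\,\text{each $v_i$ has type $\tau^{(i)}$}\big]\longrightarrow\sum_{i=1}^d\E[m(T)\mid T_r=\tau^{(i)}].
\end{equation}
For $d=1$ and $j=0$ this is Step 2.

For $d=1$ and general $j$, condition $G$ on the event that $j$ further uniform vertices are isolated.
Given $(G,o)$, the probability of this event tends in probability to the constant $e^{-cj}$.
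The conditioning therefore does not change the limit.
It produces $\GG(N-j,c/N)$ together with $j$ isolated vertices, each of which raises $A$ by $1+O(\gamma)$.
This proves the case $d=1$.

For general $d$, write the difference as $\sum_i[A(H_i)-A(H_i-v_i)]$, where $H_i=H-v_1-\dots-v_{i-1}$.
Given $(H_i,v_i)$, the earlier vertices are attached to $H_i$ by independent edges, and the later ones are uniform.
By local convergence of $H_i$, the conditional probability of the event in Eq.~\eqref{eq:add} is
\[
\one\{v_i\text{ has type $\tau^{(i)}$ in }H_i\}\prod_{l\ne i}\pi(\tau^{(l)})+o(1)
\]
in probability.
The case $d=1$ applied to $H_i$ now gives the $i$th term.

\emph{Step 4: a fluctuating type.}
Apply Eq.~\eqref{eq:add} to $G-o$ and the neighbors of $o$, and then let $r\to\infty$.
This gives $\E[Y\mid T]=\sum_im(T^i)$.
Suppose that $m(T)p(T)=0$ almost surely.
Where $m(T)>0$, we then have $Y\le1$ almost surely, so $m(T)=1-\E[Y\mid T]$.
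Where $m(T)=0$, we have $Y\ge1$ almost surely, so $\E[Y\mid T]\ge1$.
Thus $m$ solves Eq.~\eqref{eq:rde}, contrary to Proposition~\ref{prop:rde}.

Hence for some $\eta>0$ the event $\{m\ge2\eta,\ p\ge4\eta\}$ has positive probability.
By L\'evy's zero--one law, for each $\zeta\in(0,1/2)$ there is a type $\tau$ given which this event has probability at least $1-\zeta$.
This gives the first assertion of (iii), and also
\begin{equation}\label{eq:cost}
\E[m(T)\mid T_r=\tau]\ge\eta.
\end{equation}

\emph{Step 5: stars are rarely used.}
Assume $u_k>0$.
Choose $\ell$ independent uniform vertices, condition on all of them being stars, and let $H$ be $G$ without them.
Up to $o(1)$ in total variation, $H$ has law $\GG(N-\ell,c/N)$, and given $H$ the $\ell k$ neighbors are independent uniform vertices of type $\tau$.
For a set $S$ of the chosen stars put $Y_S=A(H)-A(H-\partial S)$.
All deleted vertices have bounded degree.
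Thus, up to $O(\gamma)$, the variable $Y_S$ is increasing in $S$, is at most $k|S|$, and changes by at most one when one neighbor is changed.

Let $S'$ be the set of chosen stars that lie in $I$.
Then
\[
A(H)-o(1)\le A(G)\le|S'|+A(H-\partial S')+o(1),
\]
so $Y_{S'}\le|S'|+o(1)$.
Put $s=\lceil u_k\ell/2\rceil$.
As $N\to\infty$ and then $\ell\to\infty$, the probability that $s\le|S'|\le3s$ tends to one.
In this limit,
\[
\E\min_{|S|=s}Y_S\le3s+o(s).
\]
On the other hand, given $H$, the variables $Y_S$ with $|S|=s$ have a common mean.
By bounded differences they are sub-Gaussian with variance proxy $(1+o(1))sk/4$.
The maximal inequality and Eqs.~\eqref{eq:add} and~\eqref{eq:cost} give
\[
\E\min_{|S|=s}Y_S\ge\eta sk-\sqrt{\frac{sk}{2}\log\binom{\ell}{s}}-o(1).
\]
Since $\log\binom\ell s\le s\log(2e/u_k)$, we obtain $\eta\le3/k+\sqrt{\log(2e/u_k)/(2k)}$.
For $k\ge6/\eta$ this yields $u_k\le2e\cdot e^{-\eta^2k/2}$.
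\end{proof}

\section{Quiet planting beyond the optimum}\label{sec:plant}

We work along the subsequence of Proposition~\ref{prop:state}.
Choose a prime $k\ge6/\eta$ so large that
\begin{equation}\label{eq:k}
6e^{-\eta^2k/2}\le\frac{\rho}{200},\qquad\text{where }\rho=k^{-6}.
\end{equation}
Let $\tau$, of depth $r$, be the type given by part (iii) with $\zeta=1/(96k)$.

Let $W$ be a fixed set of $\lfloor\theta N\rfloor$ vertices, where $\theta>0$ is a small constant chosen below.
Let $U$ be the set of vertices of type $\tau$ in $G-W$.
Let $W'$ be the set of vertices of $W$ that have exactly $k$ neighbors, all of them in $U$.
Put $M=|W'|$ and $G_1=G-W'$.
Given $G_1$, the neighborhoods of the vertices of $W'$ are independent uniform $k$-subsets of $U$.
These are the neighborhoods that we rewire.

\subsection{An ensemble of nearly optimal sets}

We need many nearly optimal sets in a single graph, and obtain them from nearby graphs.
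Let $G'\sim\GG(N,c/N)$, and form $G$ by resampling each pair independently with probability $\delta$.
Let $\bm z$ be the indicator of the \emph{complement} of $I(G')$, sampled independently of $G$ given $G'$.
For a radius $R$, let $\bar z_u$ be the average of $\bm z$ over the vertices whose $R$-ball in $G'$ is isomorphic to that of $u$.
The first lemma says that $G$ predicts $\bm z$ essentially no better than these local averages do.
It is proved in the Appendix.

\begin{lemma}\label{lem:chaos}
Fix $\delta,\zeta\in(0,1)$.
For every sufficiently large fixed $R$ there are $\beta\in(0,1]$ and an event $\mathcal E$, determined by $G'$ and holding w.h.p., such that for large $N$ and every function $\bm a(G)\in[0,1]^N$,
\[
\PP\big(\mathcal E\text{ and }\langle\bm a(G),\bar{\bm z}-\bm z\rangle\ge\zeta N\big)\le e^{-\beta N}.
\]
\end{lemma}

The second lemma extracts a weakly correlated piece of any measure, in the spirit of the decompositions in~\cite{Eld}.

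\begin{lemma}\label{lem:piece}
Let $\bm z\in[0,1]^N$ be a random vector on a finite probability space with measure $\mu$, and let $K\ge2$.
There are events $\mathcal A'\subset\mathcal A$ of positive probability, with $\mu(\mathcal A)\ge e^{-N/K}$, such that $\hat{\bm z}=\E[\bm z\mid\mathcal A]$ satisfies
\begin{equation}\label{eq:subg}
\mu\big(\langle\bm e,\bm z-\hat{\bm z}\rangle\ge t\,\big|\,\mathcal A'\big)\le3(N+1)e^{-t^2/K}
\end{equation}
for all unit vectors $\bm e$ and all $t\ge0$.
\end{lemma}

\begin{proof}
Write $\bm z_{\mathcal B}=\E[\bm z\mid\mathcal B]$, and choose $\mathcal A$ to maximize $\|\bm z_{\mathcal A}\|^2+K\log\mu(\mathcal A)$.
Comparison with the whole space gives $\mu(\mathcal A)\ge e^{-N/K}$.
On $\mathcal A$, the variable $\langle\hat{\bm z},\bm z-\hat{\bm z}\rangle$ has mean zero and is at most $N$.
The event $\mathcal A'\subset\mathcal A$ on which it is at least $-1$ therefore has $\mu(\mathcal A'\mid\mathcal A)\ge1/(N+1)$.
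For $\mathcal B\subset\mathcal A'$ of positive probability, maximality gives
\[
\|\bm z_{\mathcal B}-\hat{\bm z}\|^2=\|\bm z_{\mathcal B}\|^2-\|\hat{\bm z}\|^2-2\langle\hat{\bm z},\bm z_{\mathcal B}-\hat{\bm z}\rangle\le2-K\log\mu(\mathcal B\mid\mathcal A).
\]
Take $\mathcal B=\mathcal A'\cap\{\langle\bm e,\bm z-\hat{\bm z}\rangle\ge t\}$, for which the left side is at least $t^2$.
\end{proof}

\begin{proposition}\label{prop:ens}
There are constants $\theta>0$ and $K\ge2$ such that, for large $N$, the following holds with probability at least $1/4$ over $G$.
We have $|U|\ge\pi(\tau)N/2$ and $M\ge\theta\pi(\tau_k)N/2$.
Moreover, there are a probability measure $\nu$ on $\{0,1\}^N$ and a vector $\hat{\bm z}\in[0,1]^N$ with these properties.
\begin{enumerate}
\item[(a)] For each $\bm z$ in the support of $\nu$, the set $\{u:z_u=0\}$ contains an independent set $I_{\bm z}$ of $G_1$ of size at least $\alpha(G)-2\rho M/25$.
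\item[(b)] The set $U_0=\{u\in U:\hat z_u<\eta\}$ has size at most $|U|/(4k)$.
\item[(c)] The tail bound~\eqref{eq:subg} holds under $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose $\theta$ small, then $\delta$ much smaller, and then $R\ge r$ and $\beta$ from Lemma~\ref{lem:chaos} with $\zeta=\eta\pi(\tau)/(48k)$.
For small $\theta$, the bounds on $|U|$ and $M$ hold w.h.p.\ by local convergence.

Let $I_{\bm z}$ be a largest independent set of $G_1$ inside $I(G')$.
Then
\[
|I_{\bm z}|\ge|I(G')|-|I(G')\cap W'|-|E(G)\setminus E(G')|.
\]
A vertex $w\in W'$ is a star of $G'$ unless its $(r+1)$-ball in $G$ contains a cycle, contains another vertex of $W$, or differs from its ball in $G'$.
For a given $w\in W$, these events have probability $O(\theta+\delta)+o(1)$.
By equivariance, Proposition~\ref{prop:state}, and Eq.~\eqref{eq:k},
\[
\E\big[\alpha(G)-|I_{\bm z}|\big]\le\theta N\big(\pi(\tau_k)u_k+O(\theta)\big)+O(\delta N)+o(N)\le\frac{\rho\,\theta\pi(\tau_k)N}{100}.
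\]
The variable on the left is nonnegative.
By Markov's inequality, the size bound in (a) holds with probability at least $3/4-o(1)$.

If $\E[p(T)\mid T_R]\le2\eta$, then $\PP(p(T)<4\eta\mid T_R)\ge1/2$.
By Proposition~\ref{prop:state}(ii) and (iii), w.h.p.\ at most $(1+o(1))\pi(\tau)N/(48k)$ vertices have type $\tau$ in $G'$ and satisfy $\bar z_u<2\eta$.
The expected number of vertices of $U$ that do not have type $\tau$ in $G'$ is $O((\theta+\delta)N)$.
So, with probability at least $0.99$,
\begin{equation}\label{eq:local}
\big|\{u\in U:\bar z_u<2\eta\}\big|\le\frac{|U|}{12k}.
\end{equation}

Let $\mathcal G$ be the intersection of $\mathcal E$ with all the events above.
Its probability is at least $2/3$, so $\PP(\mathcal G\mid G)\ge1/2$ with probability at least $1/3$.
For each such $G$, apply Lemma~\ref{lem:piece} with $K=2/\beta$ to the law of $(G',\bm z)$ given $G$ and $\mathcal G$.
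Let $\nu$ be the law of $\bm z$ on $\mathcal A'$.
Then (a) and (c) hold.

Let $\bm a(G)$ be the indicator of $U_0$ for these graphs, and zero for all others.
If (b) fails, Eq.~\eqref{eq:local} gives
\[
\E\big[\langle\bm a,\bar{\bm z}-\bm z\rangle\,\big|\,\mathcal A\big]\ge2\eta\Big(|U_0|-\frac{|U|}{12k}\Big)-\eta|U_0|\ge\frac{\eta|U|}{12k}\ge2\zeta N.
\]
The inner product is at most $N$, so given $\mathcal A$ it is at least $\zeta N$ with probability at least $\zeta$.
Given such a $G$, the event of Lemma~\ref{lem:chaos} thus has probability at least $\frac12\zeta e^{-\beta N/2}$.
By that lemma, the graphs for which (b) fails have total probability $o(1)$.
\end{proof}

\subsection{The planted distribution}

Let $\mathcal C\subset\mathbb F_k^k$ be the Reed--Solomon code of evaluations of polynomials of degree at most five.
It has $k^6=1/\rho$ words, and any six coordinates of a uniform codeword are jointly uniform.
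Fix an integer $b$ with $(1-k^{6-k})^{2^b}\le1/2$.

Give each $w\in W'$ an array $L_w$ with $k$ columns and with rows indexed by $\{\pm1\}^b$.
All entries are independent uniform elements of $U$.
For $\bm y=(y_w)_{w\in W'}\in\{\pm1\}^{bM}$, let $G_{L,\bm y}$ be the graph obtained from $G_1$ by joining each $w$ to the vertices in row $y_w$ of $L_w$.

\begin{proposition}\label{prop:plant}
Let $G$ satisfy the conclusions of Proposition~\ref{prop:ens}, and let $d=\lfloor\beta_1N\rfloor$ for a sufficiently small constant $\beta_1>0$.
With probability $1-o(1)$ over $L$, uniformly in $G$, there is a distribution of pairs $(\bm y,\bm s)$ such that $\bm y$ is $2d$-wise uniform, $\bm s$ is an independent set of $G_{L,\bm y}$, and
\begin{equation}\label{eq:gain}
\E|\bm s|\ge\alpha(G)+\rho M/6.
\end{equation}
\end{proposition}

\begin{proof}
Constants denoted by $C$ do not depend on $N$, $G$, $\beta_1$, or $j$.

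\emph{Step 1: densities on $U$.}
Put $h_{\bm z}(u)=z_u/\hat z_u-1$ on $U\setminus U_0$ and $h_{\bm z}(u)=0$ on $U_0$.
Its average $\bar h_{\bm z}$ over $U$ is the inner product of $\bm z-\hat{\bm z}$ with a fixed vector of norm $O(N^{-1/2})$.
By (c), the event $|\bar h_{\bm z}|\le1/2$ has $\nu$-probability $1-o(1)$.
Condition $\nu$ on it, which at most doubles the tail bound.
Define
\[
1+g_{\bm z}(u)=\frac{1+h_{\bm z}(u)}{1+\bar h_{\bm z}}\in[0,2/\eta].
\]
This is a probability density relative to the uniform measure on $U$.
It vanishes at every $u\notin U_0$ with $z_u=0$.
By (b), it gives mass at most $1/(2k)$ to $\{u:z_u=0\}$.

For independent $\bm z,\bm z'\sim\nu$ define the overlap
\[
Q=\frac1{|U|}\sum_{u\in U}g_{\bm z}(u)g_{\bm z'}(u)=\frac{1}{(1+\bar h_{\bm z})|U|}\sum_{u\in U}h_{\bm z}(u)g_{\bm z'}(u).
\]
It is bounded by a constant.
Given $\bm z'$, the variable $(1+\bar h_{\bm z})Q$ is again the inner product of $\bm z-\hat{\bm z}$ with a vector of norm $O(N^{-1/2})$.
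Integrating the tail bound gives
\begin{equation}\label{eq:mom}
\E|Q|^{7j}\le CN(Cj/N)^{7j/2}\qquad(j\ge1).
\end{equation}

\emph{Step 2: the selection rule.}
Sample $\bm z\sim\nu$.
Independently give each position of each array a symbol $\xi\in\mathbb F_k$.
If the position holds the vertex $u$, the symbol has law
\[
\PP(\xi\mid u,\bm z)=\frac{1+g_{\bm z}(u)\,\omega(\xi)}{k},\qquad\omega(0)=1,\quad\omega(\xi)=-\frac1{k-1}\ \ (\xi\ne0).
\]
These are probabilities because $k\ge6/\eta$.
Choose $y_w$ uniformly among the rows of $L_w$ whose symbols form a word of $\mathcal C$.
If there is no such row, choose it uniformly among all rows.
Let $\bm s$ consist of $I_{\bm z}$ and those $w\in W'$ whose chosen row lies in $\{u:z_u=1\}$.
This set is independent in $G_{L,\bm y}$.

Fix $\bm z$ and average over $L_w$.
The symbols are then independent and uniform, so the chosen row carries the zero word with probability at least $\rho/2$.
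Given the symbols, a vertex at a position with symbol zero has density $1+g_{\bm z}$.
A union bound over the $k$ positions gives $\PP(w\in\bm s)\ge\rho/4$.
The variables $\PP(w\in\bm s\mid L)$ are independent, since each depends only on $L_w$.
By Chebyshev's inequality and (a), w.h.p.
\begin{equation}\label{eq:raw}
\E\big[|\bm s|\,\big|\,L\big]\ge\alpha(G)+\Big(\frac14-\frac2{25}\Big)\rho M-o(N).
\end{equation}

\emph{Step 3: biases.}
For a nonempty set $S$ of coordinates of $\bm y$, let $\chi_S$ be their product and put $B_S=\E[\chi_S(\bm y)\mid L]$.
Suppose that $S$ meets exactly $j$ of the blocks $y_w$.
For such a block, let $\Psi_w(\bm\xi)$ be the mean of its factor in $\chi_S$, given the symbols $\bm\xi$ of its array.

For uniform symbols, the event that a row belongs to $\mathcal C$ is independent of any six symbols of that row.
Since rows are independent, $y_w$ is independent of any six symbols of the array.
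It is uniform by symmetry.
Therefore
\[
\widehat\Psi_w(P):=\E\Big[\Psi_w(\bm\xi)\prod_{i\in P}\omega(\xi_i)\Big]=0
\]
for every set $P$ of at most six positions, the expectation being over uniform symbols.

To compute $\E_LB_S^2$, run the selection twice on the same arrays, with independent $\bm z,\bm z'$.
After averaging over the vertex at a position, its two symbols have joint law $k^{-2}(1+Q\,\omega(\xi)\omega(\xi'))$.
Given $\bm z,\bm z'$, different positions are independent.
Hence
\[
\E_LB_S^2=\E_{\bm z,\bm z'}\prod_w\Big(\sum_{|P|\ge7}Q^{|P|}\,\widehat\Psi_w(P)^2\Big)\le C^j\,\E|Q|^{7j},
\]
where the product runs over the $j$ blocks.
At most $\binom Mj2^{bj}$ sets $S$ meet exactly $j$ blocks.
By Eq.~\eqref{eq:mom} and Cauchy--Schwarz, for small $\beta_1$,
\[
\E_L\sum_{1\le|S|\le2d}|B_S|\le C\sqrt N\sum_{j=1}^{2d}\big(C(j/N)^{3/4}\big)^j=O(N^{-1/4}).
\]
Thus the sum of these biases is $o(1)$ w.h.p.

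\emph{Step 4: exact uniformity.}
We use the correction of Alon, Goldreich, and Mansour~\cite{AGM}.
Give the distribution just constructed weight one.
For each $S$ with $1\le|S|\le2d$ and $B_S\ne0$, add with weight $|B_S|$ the distribution in which $\bm s=\emptyset$ and $\bm y$ is uniform on $\{\chi_S=-\operatorname{sgn}B_S\}$.
This cancels the bias at $S$ and contributes to no other bias.
After normalization, $\bm y$ is exactly $2d$-wise uniform and $\E|\bm s|$ has changed by $o(N)$.
Since $1/4-2/25>1/6$, Eq.~\eqref{eq:raw} gives Eq.~\eqref{eq:gain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Suppose that Eq.~\eqref{eq:nogap} holds, and pass to the subsequence used above.
When $G$ and $L$ are random and $\bm y$ is uniform, $G_{L,\bm y}$ has the law of $G$, apart from chosen rows with a repeated entry.
On the event $|U|\ge\pi(\tau)N/2$, the expected number of such rows is $O(1)$.
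Equation~\eqref{eq:nogap} and the variance bounds therefore give
\[
\E\big|\alpha_\V(G_{L,\bm y})-\alpha(G)\big|=o(N).
\]
For each large $N$ we can thus fix $G$ and $L$ that satisfy the conclusions of Propositions~\ref{prop:ens} and~\ref{prop:plant}, and also
\[
\E_{\bm y}\,\alpha_\V(G_{L,\bm y})\le\alpha(G)+\rho M/40.
\]
Put $B=\alpha(G)+\rho M/20$ and $n=bM$.
We now construct the matrix of Theorem~\ref{thm:PP}.

\emph{Rows.}
Changing one block of $\bm y$ changes $\alpha_\V$ by at most $2k\lambda$.
By bounded differences, $\alpha_\V(G_{L,\bm y})<B$ for all but a fraction $e^{-\beta_2N}$ of the strings, where $\beta_2>0$ does not depend on $\beta_1$.

There is a $2d$-wise uniform multiset of at most $2\sum_{i\le2d}\binom ni$ strings.
To see this, take a random binary matrix with $n$ columns and $h$ rows, where $2^h$ is the least power of two exceeding $\sum_{i\le2d}\binom ni$.
By a union bound, with positive probability any $2d$ columns are linearly independent.
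The linear combinations of the rows, written as signs, then form the required multiset.

Take $\beta_1$ so small that its size is less than $e^{\beta_2N}$.
Multiply all its strings coordinatewise by one uniform string.
With positive probability, every resulting string has $\alpha_\V(G_{L,\bm y})<B$.
Such a translate is still $2d$-wise uniform, and we use it as the rows.

\emph{Columns.}
The distributions of pairs $(\bm y^*,\bm s)$, with $\bm y^*$ being $2d$-wise uniform and $\bm s$ independent in $G_{L,\bm y^*}$, form a rational polytope.
By Proposition~\ref{prop:plant}, one of its vertices satisfies Eq.~\eqref{eq:gain}.
Use this rational distribution for the columns.
The column $(\bm y^*,\bm s)$ has string $\bm y^*$ and polynomial
\[
F_{\bm s}(\bm y)=\frac{B-f_{G_{L,\bm y}}(\bm s)}{3\lambda N^2}.
\]
This is a sum of functions of single blocks, so its degree is at most $b\le d$.

On every row, $B-f_{G_{L,\bm y}}$ is a sum of squares from $\V$.
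Hence all entries lie in $[0,1]$.
Writing the sums of squares as Gram matrices in a basis of $\V$ shows that the psd rank is at most $\dim\V$.

\emph{The planted value.}
We have $f_{G_{L,\bm y^*}}(\bm s)=|\bm s|$, and changing one block of $\bm y^*$ lowers this value by at most $k\lambda$.
Choose a constant $t\in(0,1)$ with $k\lambda b(1-t^2)/2\le\rho/20$.
By Eq.~\eqref{eq:gain},
\[
\E\,(\mathsf T_{t^2}F_{\bm s})(\bm y^*)\le\frac{\rho M}{3\lambda N^2}\Big(\frac1{20}+\frac1{20}-\frac16\Big)=-\frac{\rho M}{45\lambda N^2}.
\]
Both $M$ and $d$ are of order $N$, so Theorem~\ref{thm:PP} gives $\dim\V\ge e^{\Omega(N)}$.
This contradicts Eq.~\eqref{eq:nogap} and completes the proofs of Theorems~\ref{thm:core} and~\ref{thm:main}.\hfill$\square$

\section{Summary and Discussion}\label{sec:sum}

For the min-VC on Erd\H{o}s--R\'enyi graphs, the threshold $c=e$ derived for the basic LP in Ref.~\cite{TH} is shared by far stronger relaxations.
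Above it, an extensive gap remains after linearly many Lasserre levels, and in particular after adding all cutting planes on at most $\varepsilon N$ variables.
Among the formulations of Sec.~\ref{sec:def}, the size needed for asymptotic exactness jumps from $O(N^2)$ to $e^{\Theta(N)}$.

The proof also explains why the threshold agrees with the one from spin-glass theory.
The hypothesis $c>e$ enters only through Proposition~\ref{prop:rde}, the absence of an endogenous solution of the cavity equation.
Neither half-integrality nor the leaf-removal core is used in the lower bound.

The result has several limits.
The constant $\varepsilon$ comes from a compactness argument, so we obtain no rate for the gap as $c\downarrow e$.
Some restriction on how the constraints depend on the graph is necessary, since the single inequality $\sum_ix_i\ge Nx^{\rm IP}(G)$ closes the gap.
The theorem concerns certified bounds and does not address the difficulty of finding a nearly minimum cover.
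Finally, we have treated graphs only.
For the hitting set problem of Ref.~\cite{TH}, the cavity equation contains a minimum over each hyperedge, and both arguments of Sec.~\ref{sec:cavity} would have to be reconsidered.

\appendix
\section{Disorder chaos beyond local averages}

We prove Lemma~\ref{lem:chaos}.
The only property of $\bm z\in\{0,1\}^N$ that we use is equivariance.
Deducing chaos from the absence of low Fourier degrees is a known method~\cite{Cha,CKS}.
We apply it to products of linearly many variables and pass to a tail bound as in~\cite{IK}.

Take $R$ with $2(1-\delta)^R\le\zeta/8$.
Let $V_1$ be the set of vertices whose $2R$-ball in $G'$ has at most $C_0$ vertices.
For a large constant $C_0$, the event $\mathcal E=\{|V\setminus V_1|\le\zeta N/20\}$ holds w.h.p.

On $\mathcal E$, perform $J=\lfloor\zeta N/(40C_0)\rfloor$ sampling steps.
At step $i$, choose $v_i$ uniformly in $V_i$.
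Then choose $v_i'$ uniformly among the vertices of $V_i$ whose $R$-ball is isomorphic to that of $v_i$.
Obtain $V_{i+1}$ by removing all vertices within distance $2R$ of $v_i$ or $v_i'$.
Throughout, $|V\setminus V_i|\le\zeta N/10$.
The joint law is unchanged if $v_i$ and $v_i'$ are exchanged for any one index $i$.
Put
\[
X_i=(z_{v_i'}-z_{v_i})\,a_{v_i}(G)\in[-1,1]
\]
on $\mathcal E$, and $X_i=0$ otherwise.
We claim that, for every $S\subset\{1,\dots,J\}$,
\begin{equation}\label{eq:prod}
\Big|\E\prod_{i\in S}X_i\Big|\le\big(2(1-\delta)^R\big)^{|S|}.
\end{equation}

Let $j=|S|\ge1$ and $D_S=\one_{\mathcal E}\prod_{i\in S}(z_{v_i'}-z_{v_i})$.
For a tuple $\bm u=(u_i)_{i\in S}$ of distinct vertices, define
\[
\phi_{\bm u}(G')=N^j\,\E\big[D_S\,\one\{v_i=u_i\text{ for all }i\in S\}\,\big|\,G'\big].
\]
Since $|V_i|\ge N/2$, we have $|\phi_{\bm u}|\le2^j$.
We show that $\phi_{\bm u}$ is orthogonal to all polynomials of degree less than $Rj$ in the edge indicators of $G'$.

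Let $F$ be a set of fewer than $Rj$ edges, viewed as a graph with roots $u_i$.
By relabeling symmetry, $\E[\phi_{\bm u}\one\{F\subset E(G')\}]$ is a constant multiple of $\E[D_S\operatorname{inj}]$.
Here $\operatorname{inj}$ counts the injective homomorphisms from $F$ to $G'$ that send each $u_i$ to $v_i$.
By M\"obius inversion, $\operatorname{inj}$ is a linear combination of unrestricted rooted homomorphism counts of quotients of $F$.
Each such count factorizes over connected components.
Every quotient has a component with $t\ge1$ roots and fewer than $tR$ edges.
\begin{itemize}
\item If $t\ge2$, the count is zero. The corresponding vertices $v_i$ are at mutual distance greater than $2R$, so a connected subgraph containing them has at least $R$ edges in each of $t$ disjoint balls.
\item If $t=1$, the factor of this component depends only on the isomorphism class of the $R$-ball of its root $v_i$. Exchanging $v_i$ and $v_i'$ preserves the count and reverses the sign of $D_S$, so the expectation is zero.
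\end{itemize}
This proves the orthogonality.

Resampling multiplies the degree-$l$ part of a function by $(1-\delta)^l$.
Hence $\|\E[\phi_{\bm u}\mid G]\|_2\le2^j(1-\delta)^{Rj}$.
Since
\[
\E\prod_{i\in S}X_i=N^{-j}\sum_{\bm u}\E\Big[\phi_{\bm u}(G')\prod_{i\in S}a_{u_i}(G)\Big],
\]
Eq.~\eqref{eq:prod} follows.
Expanding the product now gives
\begin{equation}\label{eq:mgf}
\E\prod_{i=1}^J\Big(1+\frac\zeta4X_i\Big)\le\Big(1+\frac{\zeta^2}{32}\Big)^J\le e^{\zeta^2J/32}.
\end{equation}

Finally, fix $(G,G',\bm z)$ in the event of the lemma.
Let $\bar z^{(i)}_v$ be the average of $\bm z$ over the vertices of $V_i$ with the same $R$-ball as $v$.
If a class $\mathcal D$ of vertices with isomorphic $R$-balls is replaced by $\mathcal D\cap V_i$, its average changes by at most $|\mathcal D\setminus V_i|/|\mathcal D\cap V_i|$.
Given the earlier steps, the mean of $X_i$ is therefore
\[
\frac1{|V_i|}\sum_{v\in V_i}a_v\big(\bar z_v^{(i)}-z_v\big)\ge\frac{\zeta N-2|V\setminus V_i|}{|V_i|}\ge\frac{4\zeta}5.
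\]
By Azuma's inequality, for large $N$ we have $\sum_iX_i\ge\zeta J/2$ with conditional probability at least $1/2$.
In that case the product in Eq.~\eqref{eq:mgf} is at least $e^{\zeta^2J/16}$, because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.
The product is always nonnegative.
The event of the lemma thus has probability at most $2e^{-\zeta^2J/32}$, which proves Lemma~\ref{lem:chaos}.\hfill$\square$

\end{document}
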